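# Myopic Agents on a Fixed Network Attain the Optimal Bandit Regret Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study incentivized exploration by *order-based disclosure*. Each agent sees the choices and rewards of her predecessors in a partial order fixed in advance, and picks the arm that looks best to her. The best known policy, due to Immorlica, Mao, Slivkins and Wu [1], matches the regret of centralized bandit algorithms up to polylogarithmic factors. We remove these factors. For any fixed number of arms we construct a single order, independent of the horizon, whose regret at every time $T$ is both $O(\sum_a \log(T)/\Delta_a)$ and $O(\sqrt T)$. Both rates are optimal even without incentive constraints. We also show that the logarithmic width of our order is necessary, and that the Lai–Robbins leading constant is in general out of reach for order-based policies.

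## 1 Introduction

In incentivized exploration, agents $t=1,2,\dots$ arrive one at a time. Agent $t$ picks an arm $A_t\in\{1,\dots,K\}$ and receives a reward $X_t$, drawn from an unknown distribution with mean $\mu_{A_t}$. A platform observes the outcomes and wants to minimize the *regret*
$$\mathcal R_T=\sum_{a=1}^K\Delta_a\,\mathbb E[N_a(T)],$$
where $\Delta_a=\max_b\mu_b-\mu_a$ and $N_a(T)$ counts the pulls of arm $a$ by the first $T$ agents.

If the platform could choose the arms itself, this would be a stochastic bandit problem, whose optimal rates are known. For Bernoulli arms with means in $(1/3,2/3)$, Lai and Robbins [2] show that an algorithm with regret $T^{o(1)}$ on all instances satisfies
$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}\ \ge\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathrm{kl}(\mu_a,\max_b\mu_b)}\ \ge\ \frac29\sum_{a:\Delta_a>0}\frac1{\Delta_a}.\tag{1}$$
Every algorithm also has regret $\Omega(\sqrt T)$ on some such instance [3]. Upper confidence bound algorithms attain these rates [4, 5].

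The agents, however, care only about their own reward. If each of them sees the whole history and acts greedily, they can settle on an inferior arm with constant probability [6]. Following [7, 8], most work avoids this by hiding the data and sending recommendations that a Bayesian agent is willing to follow. This gives logarithmic regret, with constants that depend on the prior and can be exponential in $K$ [9, 10]. Recent papers weaken the Bayesian assumptions while keeping the recommendations [11, 12].

Immorlica, Mao, Slivkins and Wu [1] give the platform much less power. It fixes a partial order before seeing any data, and shows each agent the outcomes of all her predecessors in that order. The agents follow the sample means, up to individual biases. The platform thus only designs a network on which social learning takes place. For constant $K$ and a known horizon, the main policy of [1] has regret
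$$O\big(\min\{1/\Delta,\sqrt T\}\cdot\mathrm{polylog}\,T\big),$$
where $\Delta$ is the gap between the two best arms. The extra factors are built into that construction, whose levels contain polylogarithmically many groups and grow by polylogarithmic ratios. To our knowledge, it was not known whether any fixed network of myopic agents achieves $O(\log T)$ regret, or $O(\sqrt T)$ regret in the worst case.

We show that one network achieves both, at all horizons simultaneously (Theorem 3.1). It tolerates biases of any fixed number of standard errors, and does not use the family of the reward distributions. Theorem 3.2 shows that a cost remains in the leading constant.

The construction rests on two observations.

1. Along a chain of the order, overestimation of an arm corrects itself after $O(1/\Delta_a^2)$ pulls in expectation. A network covered by $O(\log T)$ chains therefore only has to keep the best arm from being underestimated.
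2. It is unnecessary for each part of the network to sample the best arm with probability $1-1/T$. A small constant failure probability suffices if neighbouring parts repair each other's failures.

Section 2 describes the model and the policy, and Section 3 states the results. Section 4 reduces the main theorem to six lemmas, each proved in full in the appendix.

## 2 Lattice Disclosure

Arm $a$ has reward distribution $\nu_a$, and $\star$ denotes a fixed optimal arm. We write $X_t=Y_{t,A_t}$, where the variables $Y_{t,a}\sim\nu_a$ are independent. For a finite set $S$ of agents, $N_a(S)$ is the number of pulls of $a$ in $S$, and $\bar\mu_a(S)$ is their average reward.

**Order-based policies.** A policy assigns to each agent a deterministic *view* $S_t\subseteq\{1,\dots,t-1\}$, such that $s\in S_t$ implies $S_s\subseteq S_t$. Agent $t$ observes $(s,A_s,X_s)_{s\in S_t}$ and nothing else.

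A set of agents is *closed* if it contains the views of its members. It is a *chain* if, of any two members, one sees the other. The *width* of a set is the size of its largest subset in which nobody sees anybody else. By Dilworth's theorem [13], this is also the smallest number of chains that partition the set.

**Rewards and agents.** We make two assumptions, with parameters $\eta>0$, $C_0\ge0$ and an integer $N_0\ge1$.

**Assumption 1.** Each $\nu_a$ is supported on $[0,1]$ and gives mass at least $\eta$ to each of $[0,1/4]$ and $[3/4,1]$.

**Assumption 2.** Agent $t$ forms estimates $\hat\mu_{t,a}$ and pulls an arm with the largest estimate. Her estimates and her choice are functions of $t$ and of her observations, and
$$|\hat\mu_{t,a}-\bar\mu_a(S_t)|\le \frac{C_0}{\sqrt{N_a(S_t)}}\ \text{ if }N_a(S_t)\ge N_0,\qquad \hat\mu_{t,a}\ge\frac13\ \text{ if }N_a(S_t)=0 .$$

Different agents may use different rules, which the platform does not know. Nothing is assumed when $1\le N_a(S_t)<N_0$. Private randomization is covered by conditioning on it. The main model of [1] is the case of Bernoulli arms with $\eta=1/3$ and $C_0=1/16$.

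**Paths, panels and blocks.** A *path* rooted at a closed set $V$ is a sequence of agents, each of whom sees exactly $V$ and the earlier agents of the sequence.

The policy has integer parameters $n_0,\beta,d,g,w$, with $w$ odd. It also uses permutations $\pi_1,\dots,\pi_d$ of $\mathbb Z_w$, with $\pi_1(y)=2y$ and $\pi_2(y)=2y+1$. These are all chosen in Section 4, as functions of $(K,\eta,N_0,C_0)$ only. Let
$$n_\ell=n_0g^\ell,\qquad R=2d\beta .$$

The agents are grouped into *panels* $(\ell,c,y)$, with level $\ell\ge0$, column $c\ge0$ and $y\in\mathbb Z_w$. For $\ell\ge1$, this panel has $2d$ *parents*, counted with multiplicity:
$$(\ell-1,\ c+e,\ \pi_i(y)),\qquad e\in\{0,1\},\ 1\le i\le d .$$
We write $D_P$ for the set of agents in the strict ancestors of a panel $P$, and call $P\cup D_P$ the *record* of $P$.

The $w$ panels with given $(\ell,c)$ form a *block*. For $\ell\ge1$, the parents of block $(\ell,c)$ are the blocks $(\ell-1,c)$ and $(\ell-1,c+1)$.

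> **Algorithm 1: Lattice Disclosure**
>
> For $m=0,1,2,\dots$, for $\ell=0,\dots,m$, and for each $y\in\mathbb Z_w$, fill panel $(\ell,m-\ell,y)$ with the next agents to arrive:
>
> - if $\ell=0$, form $Rg$ paths of length $n_0$ rooted at the empty set;
> - if $\ell\ge1$, form for each of the $2d$ parents $\beta g$ paths of length $n_\ell$ rooted at that parent's record.

Parents are filled before their children and records are closed, so the policy is order-based. Every panel of level $\ell$ consists of $Rg$ paths and has $Rn_{\ell+1}$ agents. Every panel has at most $2d$ children, counted with multiplicity.

**Links with existing constructions.** Three devices come from [1]:

- independent initial paths discover the arms;
- fluctuations of sample means drive further exploration;
- each new group receives its own fresh data from several earlier groups.

Analyses of sub-sampling bandit algorithms [14, 15] also control under-sampling of the best arm through independent chances on disjoint blocks of data. Restoring a bundle of unreliable components through a sparse expanding graph goes back to von Neumann [16] and Pippenger [17]. We analyse the lattice with Toom's contour argument [18].

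Among the first $T$ agents, about $\log(T/n)$ blocks work at sample size $n$. This plays the role of the confidence level $n/T$ in [4, 5].

## 3 Regret Bounds for Lattice Disclosure

**Theorem 3.1 (Optimal rates).** *For every $K,\eta,N_0,C_0$ there are parameters for Lattice Disclosure and a constant $C=C(K,\eta,N_0,C_0)$ with the following property. Under Assumptions 1 and 2, for all $T\ge1$ and every arm with $\Delta_a>0$,*
$$\mathbb E[N_a(T)]\le C\,\frac{\log(e+T\Delta_a^2)}{\Delta_a^2}.$$

Arms with $\Delta_a\le T^{-1/2}$ contribute at most $\sqrt T$ to the regret in total. For the other arms we use $\log(e+y^2)\le2y$, valid for $y\ge1$. This gives the following.

**Corollary 3.1.1.** *For all $T\ge 1$, the same policy satisfies*
$$\mathcal R_T\le\min\Big\{C\sum_{a:\Delta_a>0}\frac{\log(e+T\Delta_a^2)}{\Delta_a},\ \ (1+2KC)\sqrt T\Big\}.$$

A disclosure policy together with its agents is a bandit algorithm. By (1) and the minimax lower bound, both rates are therefore optimal up to a factor that depends on neither $T$ nor the gaps.

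The policy needs bounds on $N_0$, $C_0$ and $1/\eta$. If the horizon is known, these can be dispensed with at an arbitrarily small cost.

**Corollary 3.1.2.** *Let $f(T)\to\infty$. There are order-based policies, depending only on $f$, $K$ and $T$, such that for any fixed $\eta,N_0,C_0$ the bound of Theorem 3.1 holds for all large $T$ with $f(T)$ in place of $C$.*

To see this, tune the policy for $N_0=C_0=1/\eta=m$, where $m$ is the largest integer in $[2,T]$ with $C(K,1/m,m,m)\le f(T)$. This integer exists for large $T$ and tends to infinity, and both assumptions become weaker as it grows.

We next show what cannot be improved. Call the agents *plain* if they use the sample mean, give the value $1/2$ to an unseen arm, and break ties in favour of arm 1. Write $\mathcal R_T(\mu_1,\mu_2)$ for the regret on two Bernoulli arms.

**Theorem 3.2 (Limits of order-based policies).** *With plain agents, every order-based policy satisfies the following for all $T$.*

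*(i) If the first $T$ agents have width $W$, then $\mathcal R_T(3/5,2/3)\ge 3^{-W}T/15$.*

*(ii) For every $0<\eta\le1/32$,*
$$\mathcal R_T(1/2,3/4)\ \ge\ \frac1{64\eta}\,\log\frac{\eta T}{\mathcal R_T(1-2\eta,1-\eta)} .$$

By (i), regret $O(\sqrt T)$ requires width $\Omega(\log T)$. Lattice Disclosure has width $O(\log T)$, as shown in Appendix B.

Part (ii) separates order-based policies from centralized algorithms. The Lai–Robbins constant of the instance $(1/2,3/4)$ is less than 2. Yet a policy with regret $T^{o(1)}$ on all Bernoulli instances with means in $[\eta,1-\eta]$ has leading constant at least $1/(64\eta)$ there. So the constant in Theorem 3.1 must depend on $\eta$, and the first bound in (1) cannot be matched on this class when $\eta\le1/128$. Letting $\eta\to0$ shows that the condition $f\to\infty$ in Corollary 3.1.2 is necessary.

## 4 Sketch of Proof

From now on, $C$ denotes constants that depend only on $(K,\eta,N_0,C_0)$, and
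$$\Lambda_T(x)=\log(e+Tx^2)/x^2 .$$
If agent $t$ pulls a suboptimal arm $a$, then
$$\hat\mu_{t,a}\ge\mu_a+\Delta_a/2\qquad\text{or}\qquad\hat\mu_{t,\star}\le\mu_\star-\Delta_a/2 .\tag{2}$$
We handle the first case by joining the paths into a small number of chains.

**Lemma 4.1 (overestimation).** *For every arm $a$ and every $x\in(0,1]$,*
$$\sum_{t\le T}\mathbb P\big(A_t=a,\ \hat\mu_{t,a}\ge\mu_a+x\big)\le C\Lambda_T(x).$$

For the second case we track how samples of $\star$ propagate through the levels. Let $M_a(S)=\sum_{s\in S:A_s=a}(X_s-\mu_a)$, and define the *margins*
$$G_\star(S)=M_\star(S)-C_0\sqrt{N_\star(S)},\qquad G_a(S)=-M_a(S)-C_0\sqrt{N_a(S)}\quad(a\ne\star).$$
Margins are superadditive over disjoint unions. If the arm in question has at least $N_0$ samples in $S_t$, Assumption 2 gives
$$G_\star(S_t)>0\ \Rightarrow\ \hat\mu_{t,\star}>\mu_\star,\qquad G_a(S_t)\ge0\ \Rightarrow\ \hat\mu_{t,a}\le\mu_a\quad(a\ne\star).\tag{3}$$

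**Definition.** A set $V$ is *favourable at scale $n$* if
$$N_\star(V)\ge n,\qquad G_\star(V)\ge(C_0+2)\sqrt n,\qquad G_a(V)\ge-2\sqrt n\ \text{ for all }a\ne\star .$$
A panel of level $\ell$ is *good* if its record is favourable at scale $n_{\ell+1}$.

The next two lemmas say that favourable records produce samples of $\star$, and that samples of $\star$ produce favourable records.

**Lemma 4.2 (paths).** *There are $n_0\ge N_0$ and $\alpha>0$ with the following property. Consider a path of length $n\ge n_0$ whose root is favourable at scale $n$, or a path of length $n=n_0$ with empty root. Given the outcomes in its root, the path pulls $\star$ at least $\alpha n$ times in expectation.*

**Lemma 4.3 (panels).** *There is $p\in(0,1)$ such that, for every integer $R\ge1$, the following holds for all integers $g\ge g_0(R)$ and $n\ge1$. Let $P$ be a union of $Rg$ disjoint paths of length $n$, with roots disjoint from $P$, and condition on the outcomes in the roots. If $\mathbb E[N_\star(P)]\ge2gn$, then with probability at least $p$,*
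$$N_\star(P)>gn,\qquad G_\star(P)>(C_0+3)\sqrt{gn},\qquad G_a(P)>-\sqrt{gn}\ \text{ for all }a\ne\star.\tag{4}$$

The numbers $n_0,\alpha,p$ and the function $g_0$ depend only on $(K,\eta,N_0,C_0)$. It is essential that $p$ does not depend on $R$. The best arm keeps the same chance even when it holds a small share of the panel's data.

**Choice of the parameters.** We fix them in the following order.

1. Take $n_0$ and $\alpha$ from Lemma 4.2, and set $\beta=\lceil2/\alpha\rceil$.
2. Take $p$ from Lemma 4.3, and set $d=\lceil20/p\rceil+2$. This fixes $R=2d\beta$.
3. Take an integer $g\ge\max\{g_0(R),\ 32d^2RC_0^2,\ 32d^2R\log(512K)\}$.
4. Take an odd $w$ with $2e^{-pw/32}\le\varepsilon$, where $\varepsilon=1/(12g^2)$.
5. Take $\pi_3,\dots,\pi_d$ such that, for all $F\subseteq\mathbb Z_w$,
$$|F|\ge pw/4\quad\Longrightarrow\quad\big|\{y:\pi_i(y)\in F\text{ for some }i\}\big|\ge3w/4.\tag{5}$$

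Such permutations exist. If (5) fails, there are sets with $|F|\ge pw/4$ and $|B|\ge w/4$ such that $\pi_i(B)\cap F=\emptyset$ for all $i$. For one uniform permutation, this has probability at most $(3/4)^{pw/4}$. A union bound over $(F,B)$ shows that independent uniform permutations fail with probability at most $4^w(3/4)^{5w}<1$.

**Definition.** A block is *live* if at least $pw/4$ of its panels are good, and *dead* otherwise. A dead block is *faulty* if it has level 0 or has a live parent.

Faults are dependent, because different panels share old data. They nevertheless satisfy a product bound.

**Lemma 4.4 (faults).** *Any $k$ given distinct blocks are all faulty with probability at most $\varepsilon^k$.*

Every dead block is faulty or has two dead parents. A long run of dead blocks therefore requires many faults.

**Lemma 4.5 (dead runs).** *For all $\ell,c,i\ge0$, the blocks $(\ell,c),\dots,(\ell,c+i)$ are all dead with probability at most $(2g)^{-2i}$.*

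Since $w$ was chosen after $g$, this probability decays faster than the levels grow. This yields the bound needed for the second case of (2).

**Lemma 4.6 (underestimation).** *For every $x\in(0,1]$,*
$$\sum_{t\le T}\mathbb P\big(\hat\mu_{t,\star}\le\mu_\star-x\big)\le C\Lambda_T(x).$$

Theorem 3.1 follows from (2) and from Lemmas 4.1 and 4.6 with $x=\Delta_a/2$, since $\Lambda_T(\Delta_a/2)\le4\Lambda_T(\Delta_a)$.

## 5 Conclusion

For a fixed number of arms, myopic agents on a suitable fixed network learn at the same rates as the best centralized bandit algorithms, both on each instance and in the worst case. The restriction to order-based disclosure affects only the leading constant.

Our constant is very large. In our proof it grows at least exponentially with $K$, and $g_0$ comes from a limit theorem that we have not made quantitative. Finding the best constant remains open. In particular, Theorem 3.2 does not decide whether plain agents can match the Lai–Robbins constant on two Bernoulli arms with means in $[1/3,2/3]$.

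## A Notation and Standard Facts

**Reordering.** List a finite closed set in any order in which each agent comes after her view. Then $A_t$ is determined by the variables $Y_{s,\cdot}$ of the agents listed before $t$, and $Y_{t,\cdot}$ is independent of these. By optional skipping, the successive rewards of arm $a$ along the list, extended by independent draws, are i.i.d. with law $\nu_a$.

**Maximal inequalities.** Let $\Sigma_n$ be the centred partial sums of i.i.d. variables in $[0,1]$. Ville's inequality for the supermartingale $\exp(\lambda\Sigma_n-\lambda^2n/8)$ gives, for $x,y>0$,
$$\mathbb P(\exists n\ge m:\ \Sigma_n\ge nx)\le e^{-2mx^2},\qquad\mathbb P\big(\max_{j\le n}\Sigma_j\ge y\big)\le e^{-2y^2/n}.\tag{6}$$
The same bounds hold for $-\Sigma_n$.

**Variances.** Set $\sigma^2=\eta/8$. By Assumption 1, the variance of arm $a$ satisfies
$$\sigma_a^2\ge\eta\big[(\mu_a-\tfrac14)_+^2+(\tfrac34-\mu_a)_+^2\big]\ge\sigma^2 .$$
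We write $\Phi$ for the standard normal distribution function.

**The triangle.** Given $T$, let $L$ be the smallest integer $\ell\ge0$ with $n_\ell\ge T$, so that $n_L\le gn_0T$. The blocks with $\ell+c\le L$ form the *triangle*. It is an initial segment of the agents and contains the first $T$ of them. It has $L+1-\ell$ blocks at level $\ell$, and it contains the parents of each of its blocks.

## B Covering by Chains: Proof of Lemma 4.1

Call $t$ an *overpull* if $A_t=a$ and $\hat\mu_{t,a}\ge\mu_a+x$.

**One chain.** Let $t_1<t_2<\dots$ be a finite chain. The sets
$$S_{t_1}\subset S_{t_1}\cup\{t_1\}\subseteq S_{t_2}\subset S_{t_2}\cup\{t_2\}\subseteq\cdots$$
are closed. List their successive differences, each in order of arrival. Every agent then comes after her view, and each $S_{t_i}$ is a prefix of the list. Let $\Sigma_n$ be the centred partial sums of the rewards of arm $a$ along this list.

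Distinct members of the chain who pull $a$ see distinct numbers $n$ of samples of $a$. At most $N_0+4C_0^2/x^2$ of them have $n<\max\{N_0,4C_0^2/x^2\}$. For the others, an overpull requires $\Sigma_n\ge nx/2$. The expected number of overpulls in the chain is therefore at most
$$N_0+\frac{4C_0^2}{x^2}+\sum_{n\ge1}e^{-nx^2/2}\le\frac{N_0+4C_0^2+2}{x^2}.\tag{7}$$

**Partitioning the triangle.** A panel contains $Rg$ paths, and its record is the root of at most $2d\cdot\beta g=Rg$ paths. We can therefore assign to each path of positive level a path of the panel on whose record it is rooted, injectively. Concatenating paths along this assignment partitions the triangle into chains.

For $0\le\ell\le L$, the triangle has $wRg$ more paths at level $\ell$ than at level $\ell+1$. Hence exactly $wRg$ chains end at level $\ell$, and each has at most $n_0+\dots+n_\ell\le2n_\ell$ agents. In particular, the width of the triangle is at most $(L+1)wRg=O(\log T)$.

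By (7), the expected number of overpulls in the triangle is at most
$$C\sum_{\ell=0}^L\min\{n_\ell,x^{-2}\}.$$
The terms with $n_\ell\le x^{-2}$ sum to at most $2x^{-2}$. The number of other terms is at most $1+(\log_g(n_Lx^2))_+\le C\log(e+Tx^2)$. ∎

## C Exploration along a Path: Proof of Lemma 4.2

Let $m_0$ be an integer with $m_0\ge N_0$ and $m_0>144C_0^2$, and let
$$q=\tfrac12\Phi\big(-2(C_0+2)\sqrt K/\sigma\big).$$
Choose $n_0$ such that $\lfloor n_0/(2K)\rfloor\ge\max\{m_0,(\sigma q)^{-2}\}$.

**Empty root.** With probability at least $\eta^{n_0}$, all rewards on the path are at most $1/4$. On this event, an arm with $m_0$ samples has estimate at most $1/4+C_0/\sqrt{m_0}<1/3$. So while $\star$ is unseen, no other arm is pulled more than $m_0$ times. Since $n_0>(K-1)m_0$, arm $\star$ is pulled at least once.

**Favourable root.** Condition on the outcomes in the root $V$. The law of the path is unchanged if its $j$-th pull of arm $a$ returns the $j$-th term of an i.i.d. sequence with law $\nu_a$, with independent sequences for different arms. Let $\Sigma_{a,j}$ be the centred partial sums of these sequences. Let $h=\lfloor n/(2K)\rfloor$, so that $h\ge n/(4K)$ and $h\ge N_0$. Consider the event
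$$\min_{j\le n}\Sigma_{\star,j}\ge-\sqrt n,\qquad\Sigma_{a,h}\le-(C_0+2)\sqrt n\ \text{ for all }a\ne\star .$$
By (6), the first condition has probability at least $1/2$. Since $\sqrt n\le2\sqrt{Kh}$, the Berry–Esseen inequality shows that each other condition has probability at least $2q-1/(\sigma\sqrt h)\ge q$. The event thus has probability at least $q^{K-1}/2$.

On this event, superadditivity shows that every agent $t$ of the path has
$$G_\star(S_t)\ge(C_0+2)\sqrt n-\sqrt n-C_0\sqrt n>0 .$$
If an arm $a\ne\star$ has been pulled exactly $h$ times on the path before $t$, then also
$$G_a(S_t)\ge-2\sqrt n+(C_0+2)\sqrt n-C_0\sqrt h\ge0 .$$
Both arms then have at least $N_0$ samples in $S_t$, so (3) gives $\hat\mu_{t,a}\le\mu_a\le\mu_\star<\hat\mu_{t,\star}$. Hence no arm $a\ne\star$ is pulled more than $h$ times, and $\star$ is pulled at least $n/2$ times.

The lemma follows with $\alpha=\min\{\eta^{n_0}/n_0,\ q^{K-1}/4\}$. ∎

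## D Fluctuations of a Panel: Proof of Lemma 4.3

Set
$$p=\tfrac12\,\Phi\big(-(2C_0+3)/\sigma\big)^K.$$
Given the roots, the paths are independent, and each follows a non-anticipating sampling rule. We prove the claim for all such rules.

Suppose that the claim fails for some $R$. Then there is a sequence of counterexamples with $g\to\infty$, in which $n$, the reward distributions and the rules may all vary. Along a subsequence, the index $\star$ is constant and, for every arm,
$$\frac{\mathbb E[N_a(P)]}{gn}\to\theta_a\in[0,R],\qquad\sigma_a\to s_a\ge\sigma,$$
with $\theta_\star\ge2$. By independence of the paths, $N_a(P)/(gn)$ has variance at most $R/g$. It therefore converges to $\theta_a$ in probability.

For one path $Q$, the vector $(M_a(Q))_a$ is a sum of martingale differences, each with at most one nonzero coordinate. It has mean zero and diagonal covariance, with entries $\sigma_a^2\,\mathbb E[N_a(Q)]$. The Azuma–Hoeffding bound $\mathbb P(|M_a(Q)|\ge y)\le2e^{-2y^2/n}$ gives $\mathbb E[M_a(Q)^4]\le n^2$. Hence
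$$\sum_Q\mathbb E\Big[\big(M_a(Q)/\sqrt{gn}\big)^4\Big]\le R/g\to0,$$
which implies Lindeberg's condition.

We apply the multivariate Lindeberg–Feller theorem [19, Proposition 2.27], which allows a singular limiting covariance, and then Slutsky's lemma. Jointly over the arms,
$$\Big(\frac{N_a(P)}{gn},\ \frac{G_a(P)}{\sqrt{gn}}\Big)\ \Longrightarrow\ \Big(\theta_a,\ \sqrt{\theta_a}\,(s_aZ_a-C_0)\Big),$$
where the $Z_a$ are independent standard normal variables.

With probability at least $2p$, we have $s_aZ_a\ge2C_0+3$ for all $a$. In that case the limiting margin of $\star$ is at least $\sqrt2(C_0+3)$, and the other limiting margins are nonnegative. Since also $\theta_\star>1$, the limit satisfies the rescaled inequalities (4). These inequalities define an open set. By the portmanteau theorem, the probability of (4) has lower limit at least $2p$ along the subsequence, a contradiction. ∎

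## E Joint Probability of Faults: Proof of Lemma 4.4

Call a panel $P$ of level $\ell$ *noisy* if $\max_a|M_a(D_P)|>\frac12\sqrt{n_{\ell+1}}$.

The ancestors of $P$ at level $\ell-i$ contain at most $(2d)^iRg^{-i}n_{\ell+1}$ agents. Summing over $i\ge1$ gives $|D_P|\le4dRn_{\ell+1}/g$. By the choice of $g$, it follows that $C_0\sqrt{|D_P|}\le\frac12\sqrt{n_{\ell+1}}$. So if $P$ is not noisy,
$$G_a(D_P)\ge-\sqrt{n_{\ell+1}}\quad\text{for every arm }a.\tag{8}$$

**Step 1: noisy panels.** Let $F$ be a set of $k\ge1$ panels, of arbitrary levels $\ell(P)$. If all of them are noisy, there are arms $a_P$ and signs $\xi_P$ such that
$$Z:=\sum_{P\in F}\xi_P\,\frac{M_{a_P}(D_P)}{\sqrt{n_{\ell(P)+1}}}\ \ge\ \frac k2 .$$
Fix the arms and signs. Then $Z=\sum_t\gamma_t(X_t-\mu_{A_t})$, where $\gamma_t$ is a function of $t$ and $A_t$, and
$$|\gamma_t|\le u_t:=\sum_{P\in F:\ t\in D_P}n_{\ell(P)+1}^{-1/2}.$$

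For $t\in D_P$, let $i(t,P)\ge1$ be the difference between the levels of $P$ and $t$. For given $t$ and $i$ there are at most $(2d)^i$ such panels, so $\sum_{P:t\in D_P}(4d)^{-i(t,P)}\le1$. By the Cauchy–Schwarz inequality,
$$\sum_tu_t^2\le\sum_{P\in F}\sum_{t\in D_P}\frac{(4d)^{i(t,P)}}{n_{\ell(P)+1}}\le kR\sum_{i\ge1}\Big(\frac{8d^2}g\Big)^i\le\frac{16d^2Rk}{g}.$$

Given the past, the $t$-th increment of $Z$ has mean zero and lies in an interval of length $u_t$. The Azuma–Hoeffding inequality gives
$$\mathbb P(Z\ge k/2)\le\exp\Big(-\frac{gk}{32d^2R}\Big)\le(512K)^{-k}.$$
There are $(2K)^k$ choices of arms and signs. So all panels of $F$ are noisy with probability at most $256^{-k}$.

**Step 2: noisy blocks.** Call a block *noisy* if at least $w/4$ of its panels are noisy. Set $\delta=e^{-pw/16}$. By Step 1 and a union bound over the sets of noisy panels, $k$ given blocks are all noisy with probability at most
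$$2^{wk}\,256^{-wk/4}=2^{-wk}\le\delta^k .$$

**Step 3: unlucky blocks.** Call a block *unlucky* if it is faulty but not noisy. Condition on all outcomes at levels below $\ell$. This determines which panels of level $\ell$ are noisy, and it makes the paths of level $\ell$ independent.

Let $P$ be a panel of level $\ell$ that is not noisy, and suppose that $\ell=0$ or that $P$ has a good parent. Lemma 4.2 applies to at least $\beta g$ of its paths, so
$$\mathbb E[N_\star(P)]\ge\beta g\,\alpha n_\ell\ge2n_{\ell+1}.$$
By Lemma 4.3, the inequalities (4) hold for $P$ with probability at least $p$, with $gn=n_{\ell+1}$. By (8) and superadditivity, they imply that $P$ is good.

Now take a block of level $\ell$ that is not noisy, and suppose that $\ell=0$ or that it has a live parent. If $\ell\ge1$, then by (5) at least $3w/4$ of its panels have a good parent. In both cases, the previous paragraph applies to at least $w/2$ of its panels. These are good independently, each with probability at least $p$. By Chernoff's bound, the block is dead with probability at most $e^{-pw/16}=\delta$.

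Thus, given the lower levels, the blocks of level $\ell$ are unlucky independently, each with probability at most $\delta$. Conditioning level by level, $k$ given blocks are all unlucky with probability at most $\delta^k$.

**Conclusion.** If $k$ given blocks are faulty, they split into noisy and unlucky blocks. There are $2^k$ possible splittings, and in each of them one part has at least $k/2$ blocks. The probability is therefore at most $(2\sqrt\delta)^k\le\varepsilon^k$. ∎

## F Contour Argument: Proof of Lemma 4.5

Consider walks on pairs (level, column) with three kinds of steps:

- *right*, $(j,z)\to(j,z+1)$, allowed only if block $(j,z)$ is faulty;
- *down*, $(j,z)\to(j-1,z)$;
- *back*, $(j,z)\to(j+1,z-1)$.

We claim that if block $(j,z)$ is dead, there is a walk from $(j,z)$ to $(j,z+1)$. The proof is by induction on $j$. If the block is faulty, take one right step. Otherwise $j\ge1$ and both parents are dead. Step down to $(j-1,z)$, use the induction hypothesis twice to reach $(j-1,z+2)$, and step back to $(j,z+1)$.

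Let $k=i+1$. If the $k$ blocks in the statement are dead, concatenation gives a walk from $(\ell,c)$ to $(\ell,c+k)$. Erase its loops. If the resulting walk has $m$ down steps, then it has $m$ back steps and $k+m$ right steps. The right steps start from distinct faulty blocks.

There are at most $3^{k+3m}$ step sequences of this length. By Lemma 4.4, the probability in question is at most
$$\sum_{m\ge0}3^{k+3m}\varepsilon^{k+m}=\frac{(3\varepsilon)^k}{1-27\varepsilon}\le2(2g)^{-2(i+1)}\le(2g)^{-2i}.\qquad∎$$

## G Underestimation of the Best Arm: Proof of Lemma 4.6

Let $j_0$ be the smallest $j\ge0$ with $n_{j+1}x^2\ge4C_0^2+1$, and let $H=1+(L-j_0)_+$. Then $n_{j_0+1}\le C/x^2$. Moreover $g^{L-j_0}=gn_L/n_{j_0+1}\le g^2n_0Tx^2$, so $H\le C\log(e+Tx^2)$.

For every integer $k\ge-j_0$, the number of agents of the triangle at level $j_0+k$ is at most
$$(H+|k|)\,wR\,n_{j_0+1}\,g^k\le C\Lambda_T(x)\,(1+|k|)\,g^k.\tag{9}$$
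Let $k_0=2\lceil\log_2w\rceil$. By (9), the levels with $k<k_0$ contain at most $C\Lambda_T(x)$ agents in total.

Now take an agent $t$ of level $j_0+k$ with $k\ge k_0$. Her view contains the record of some panel $(j_0+k-1,c,y)$. Set
$$i=\lceil k/2\rceil,\qquad j=j_0+k-1-i=j_0+\lfloor k/2\rfloor-1\ge j_0 .$$
Compositions of $i$ maps from $\{\pi_1,\pi_2\}$ send $y$ to all the points $2^iy+r$ with $0\le r<2^i$. These points cover $\mathbb Z_w$, because $2^i\ge w$. The column shifts can be chosen independently of these maps. Hence $S_t$ contains the records of all panels in the blocks $(j,c),\dots,(j,c+i)$.

If one of these blocks is live, then $S_t$ contains the record of a good panel of level $j$, and so $N_\star(S_t)\ge n_{j+1}$. By Lemma 4.5,
$$\mathbb P\big(N_\star(S_t)<n_{j+1}\big)\le(2g)^{-2i}\le(2g)^{-k}.$$

If $N_\star(S_t)\ge n_{j+1}$, Assumption 2 gives $|\hat\mu_{t,\star}-\bar\mu_\star(S_t)|\le x/2$. Apply the reordering fact to the closed set $S_t$, and then (6). This yields
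$$\mathbb P\big(N_\star(S_t)\ge n_{j+1},\ \hat\mu_{t,\star}\le\mu_\star-x\big)\le e^{-n_{j+1}x^2/2}\le\exp\big(-\tfrac12g^{\lfloor k/2\rfloor-1}\big).$$

By (9), the levels with $k\ge k_0$ contribute at most
$$C\Lambda_T(x)\sum_{k\ge k_0}(1+k)\,g^k\Big[(2g)^{-k}+\exp\big(-\tfrac12g^{\lfloor k/2\rfloor-1}\big)\Big].$$
The series converges, and its value depends only on $g$ and $w$. ∎

## H Lower Bounds: Proof of Theorem 3.2

Let $s_t=|S_t|$, and define the event
$$B_t=\Big\{\sum_{s\in S_t}Y_{s,1}\ge s_t/2\Big\}.$$
If all agents in $S_t$ pull arm 1 and $B_t$ holds, then the plain agent $t$ also pulls arm 1. By induction, all of the first $T$ agents pull arm 1 on $\bigcap_{t\le T}B_t$. So whenever $\mu_1<\mu_2$,
$$\mathcal R_T(\mu_1,\mu_2)\ge(\mu_2-\mu_1)\,T\;\mathbb P\Big(\bigcap_{t\le T}B_t\Big).\tag{10}$$

**Part (i).** Partition the first $T$ agents into $W$ chains. Along each chain, the partial sums of $2Y_{s,1}-1$ form a simple random walk that steps up with probability $3/5$. This walk stays nonnegative with probability at least $1/3$, independently for different chains.

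Each view is closed, so it meets each chain in an initial segment. If all $W$ walks stay nonnegative, every $B_t$ therefore holds. The claim follows from (10), with $\mu_2-\mu_1=1/15$.

**Part (ii).** On the instance $(1/2,3/4)$, agent $t$ pulls arm 1 whenever $Y_{s,1}=1$ for all $s\in S_t$. This follows by induction over the closed set $S_t$. Hence
$$\mathcal R_T(1/2,3/4)\ge\tfrac14\sum_{t\le T}2^{-s_t}.\tag{11}$$

Now consider the instance $(1-2\eta,1-\eta)$. If $s_t=0$, the event $B_t$ is certain. If $s_t\ge1$, its failure requires at least $(s_t+1)/2$ zeros, so
$$\mathbb P(B_t^c)\le2^{s_t}(2\eta)^{(s_t+1)/2}=8\eta\,2^{-s_t}(32\eta)^{(s_t-1)/2}\le8\eta\,2^{-s_t}\le\tfrac18 .$$

The events $B_t$ are increasing in the independent variables $Y_{s,1}$. By Harris's inequality [20], the probability of their intersection is at least the product of their probabilities. Using $1-z\ge e^{-2z}$ for $0\le z\le1/8$, together with (10) and (11),
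$$\mathcal R_T(1-2\eta,1-\eta)\ge\eta T\exp\Big(-16\eta\sum_{t\le T}2^{-s_t}\Big)\ge\eta T\exp\big(-64\eta\,\mathcal R_T(1/2,3/4)\big).$$
Taking logarithms completes the proof. ∎
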